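# Sharp Error Bounds from the Kernel Gradient Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel gradient discrepancy (KGD) is a computable measure of how far a distribution is from minimising an entropy-regularised objective. Chazal et al. (2025) proved that it characterises convergence to the minimiser when the loss is an interaction energy with uniformly bounded variational gradient. Their theorem gives no rate and excludes the logarithmic score. We extend the characterisation to a wider class of losses and make it quantitative. Consider a smooth convex loss on $\mathbb R^d$ and a Matérn kernel of smoothness $\nu$, weighted to control $p$th moments. If $p<m:=\nu+d/2-1$, the $p$-Wasserstein error is $O(\mathrm{KGD}^{1/m})$, and this is optimal for every such loss. For $p\ge m$ the optimal exponent is $1/p$, up to logarithms. For smooth interaction energies, a polynomial bound holds with neither convexity nor uniqueness of stationary points.

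*Keywords:* error bound, kernel Stein discrepancy, logarithmic score, Wasserstein distance

## 1 Introduction

Many targets in statistics and machine learning are specified only as the minimiser $P$ of
$$\mathcal J(Q)=\mathcal L(Q)+\mathrm{KLD}(Q\|Q_0),\tag{1}$$
where $\mathcal L$ is a loss and $Q_0$ is a reference distribution on $\mathbb R^d$. When $\mathcal L$ is nonlinear, no unnormalised density for $P$ is available, so the kernel Stein discrepancy (KSD) cannot be used to assess an approximation $Q$. Chazal et al. (2025) introduced the kernel gradient discrepancy (KGD) for this purpose.

Their main result (Theorem 3 and Corollary 1) is that $\mathrm{KGD}(Q_k)\to0$ exactly when $Q_k\to P$ weakly and in moments up to an order $\alpha$ set by the kernel. It requires an interaction energy, a variational gradient bounded uniformly in $Q$ and $x$, and a unique stationary point. They note that the logarithmic score is not covered, and they leave explicit bounds and their dependence on dimension open.

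We ask: *if $\mathrm{KGD}(Q)=\delta$, how far can $Q$ be from $P$?* Even for linear losses, the existing bounds on $\mathbb R^d$ are far from sharp. Those of Kanagawa et al. (2025) give a 2-Wasserstein exponent of about $1/(18d)$ for Matérn kernels (Banerjee et al., 2025, Theorem 5 and Remark 6). We show that the correct exponent for smooth problems is about $2/d$, and that a convex nonlinearity does not change it.

The paper is organised as follows.

- Section 2 recalls KGD. Section 3 describes three families of losses, two of which lie outside the earlier theorem.
- Section 4.1 shows, under local regularity, that KGD characterises convergence if and only if a small KGD bounds the $\alpha$th moment (Theorem 1). This contains the earlier theorem.
- Sections 4.2 and 4.3 contain the main result: error bounds for convex losses (Theorem 2), with matching lower bounds (Theorem 3).
- Section 4.4 gives a polynomial bound for non-convex interaction energies (Theorem 4). Section 4.5 checks the assumptions in the examples.

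Related work is discussed in Section 5, and all proofs are in Appendix A.

## 2 Methods

### 2.1 Set-Up and Notation

Fix $\alpha\ge0$ and $\beta>0$.

**Functions.** Write $|x|$ for the Euclidean norm, $B_R$ for the centred ball of radius $R$, and $a_t(x)=(1+|x|^2)^{t/2}$. For $u\in(0,1]$ put $\ell(u)=\log(e/u)$.

**Measures.** Write $Q(f)=\int f\,\mathrm dQ$, and identify a measure with its density when it has one. Let $\mathcal P_\alpha$ be the set of distributions with $Q(a_\alpha)<\infty$, and let $\mathcal Q_M=\{Q:Q(a_\alpha)\le M\}$. All distributions below belong to $\mathcal P_\alpha$. We write $Q_k\overset{\alpha}{\to}Q$ if $Q_k(f)\to Q(f)$ for every continuous $f=O(a_\alpha)$. For $\alpha\ge1$ this is convergence in the Wasserstein distance $W_\alpha$.

**Potentials.** A function $U\in C^1(\mathbb R^d)$ is *$\Gamma$-confining* if
$$|\nabla U|\le\Gamma a_\beta,\qquad x\cdot\nabla U(x)\ge\Gamma^{-1}a_{1+\beta}(x)-\Gamma .$$
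Throughout, $Q_0=e^{-V}$ with $V$ confining. This is the condition that Chazal et al. place on $Q_0$.

**Losses.** The loss $\mathcal L:\mathcal P_\alpha\to\mathbb R$ has a first variation $h_Q\in C^1(\mathbb R^d)$, normalised by $h_Q(0)=0$. Thus $t\mapsto\mathcal L(Q+t(Q'-Q))$ has right derivative $(Q'-Q)(h_Q)$ at $0$. Convexity always refers to such mixtures. Put
$$U_Q=V+h_Q,\qquad \rho_Q\propto e^{-U_Q}.$$
A distribution is *stationary* if $Q=\rho_Q$. We assume that the set $\mathcal Z$ of stationary points is non-empty.

### 2.2 Kernel Gradient Discrepancy

Let $\phi\in C^2(\mathbb R^d)$ be positive definite, with a spectral density $\hat\phi$ such that $\underline\phi(\Lambda):=\inf_{|\xi|\le\Lambda}\hat\phi(\xi)>0$ for all $\Lambda$. We use the kernel recommended by Chazal et al.,
$$K(x,y)=a_{\alpha-\beta}(x)\,a_{\alpha-\beta}(y)\Big\{\phi(x-y)+\frac{1+x\cdot y}{a_1(x)a_1(y)}\Big\}I_d .\tag{2}$$
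Their additional scale parameter can be set to one by rescaling space. Let $\mathcal H_K$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|_K$. Define
$$\mathcal S_Uv=\nabla\cdot v-\nabla U\cdot v,\qquad \mathrm{KSD}_U(Q)=\sup_{\|v\|_K\le1}|Q(\mathcal S_Uv)|,\qquad \mathrm{KGD}(Q)=\mathrm{KSD}_{U_Q}(Q).$$

We call $\phi$ a *Matérn kernel* of smoothness $\nu>1$ if $\hat\phi(\xi)\asymp(1+|\xi|^2)^{-s}$, where
$$s=\nu+d/2,\qquad m=s-1,\qquad n=\lceil s\rceil .$$
Errors on smooth integrands are measured by
$$\|f\|_\kappa=\max_{|j|\le n}\sup_x\frac{|\partial^jf(x)|}{a_\kappa(x)},\qquad D_\kappa(Q,Q')=\sup_{\|f\|_\kappa\le1}|Q(f)-Q'(f)| .$$

## 3 Illustrative Applications

**Example 1 (Interaction energies).** Let $\mathcal L(Q)=\int w\,\mathrm dQ^{\otimes r}$. Without loss of generality $r\ge2$ and $w$ is symmetric. The setting of Chazal et al. (2025, Theorem 3) is that $w$ is $C^1$,
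$$\nabla h_Q(x)=r\int\nabla_1w(x,y)\,\mathrm dQ^{\otimes(r-1)}(y),\qquad |\nabla_1w(x,y)|\le Ca_\beta(x)\prod_ia_\alpha(y_i),$$
and $\sup_{Q,x}|\nabla h_Q(x)|<\infty$. We call the example *smooth* if $\alpha\ge1$ and $w\in C^{2n}$ has bounded derivatives of orders $1,\dots,2n$.

**Example 2 (Logarithmic score).** Let $\alpha>0$, and let $f_i(x)=p(y_i\mid x)$ be positive $C^1$ likelihoods with $f_i$ and $\nabla f_i$ bounded. The predictively oriented posterior (McLatchie et al., 2025) uses the convex loss
$$\mathcal L(Q)=-\frac1\lambda\sum_{i=1}^N\log Q(f_i),\qquad \nabla h_Q=-\frac1\lambda\sum_{i=1}^N\frac{\nabla f_i}{Q(f_i)},$$
with $\lambda>0$. This is not an interaction energy, and $\nabla h_Q$ can blow up as $Q(f_i)\to0$. We call the example *smooth* if $f_i\in C^{n+1}$ with derivatives $O(a_\kappa)$ for some $\kappa\in[0,\alpha]$.

**Example 3 (Mean field neural network).** Let $Q_0=\mathcal N(0,\sigma^2I_d)$, $\beta=1$, $\alpha\ge1$ and $x=(w_1,b_1,w_2,b_2)$. Take the convex loss
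$$\mathcal L(Q)=\frac\lambda N\sum_{i=1}^N\{Q(f_i)-y_i\}^2,\qquad f_i(x)=w_2\tanh(w_1\cdot z_i+b_1)+b_2 .$$
This is the network used in the experiments of Chazal et al. Its variational gradient is unbounded, so their convergence control theorem does not apply.

## 4 Theoretical Guarantees

### 4.1 Convergence Control

Regularity is required only on sets of distributions with bounded moments.

**Assumption 1 (Local regularity).**

1. For each $M$ there is a $\Gamma$ such that $U_Q$ is $\Gamma$-confining for all $Q\in\mathcal Q_M$.
2. If $Q_k\overset\alpha\to Q$, then $\nabla h_{Q_k}\to\nabla h_Q$ locally uniformly.

**Assumption 2 (Moment bound).** There are $\delta_0\in(0,1]$ and $M<\infty$ such that $\mathrm{KGD}(Q)\le\delta_0$ implies $Q\in\mathcal Q_M$.

Say that $(Q_k)$ *approaches* $\mathcal Z$ if every subsequence has a further subsequence that $\alpha$-converges to a point of $\mathcal Z$. When $\mathcal Z=\{P\}$, this means $Q_k\overset\alpha\to P$.

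**Theorem 1 (Criterion for convergence control).** *Under Assumption 1, KGD is continuous for $\alpha$-convergence and vanishes exactly on $\mathcal Z$. Moreover, Assumption 2 is necessary and sufficient for the following to hold for every sequence:*
$$\mathrm{KGD}(Q_k)\to0\iff(Q_k)\text{ approaches }\mathcal Z .$$

See Appendix A.2 for the proof.

### 4.2 Error Bounds for Convex Losses

Rates require additional smoothness.

**Assumption 3 (Smoothness).** There are $A\ge\beta$ and $\kappa\in[0,\alpha]$ such that, for each $M$, some $C_M<\infty$ satisfies the following for all $Q,Q'\in\mathcal Q_M$:

1. $U_Q\in C^{n+1}$ and $|\partial^jU_Q|\le C_Ma_A$ for $1\le|j|\le n+1$;
2. $\|h_Q-h_{Q'}\|_\kappa+\sup_x|\nabla h_Q-\nabla h_{Q'}|/a_\beta\le C_MD_\kappa(Q,Q')$.

Put $\alpha_*=\kappa+\beta+(n+1)A+1+d/2$.

**Theorem 2 (KGD bounds the error).** *Let $\phi$ be a Matérn kernel, let $\mathcal L$ be convex, and let Assumptions 1–3 hold. Then $\mathcal Z=\{P\}$. There are $C,L<\infty$ such that every $Q$ with $\delta:=\mathrm{KGD}(Q)\in(0,\delta_0]$ satisfies the following.*

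*(a) $D_\alpha(Q,P)\le C\delta\,\ell(\delta)^L$ and $\mathcal J(\rho_Q)-\mathcal J(P)\le C\delta^2\ell(\delta)^{2L}$.*

*(b) For $1\le p\le\alpha$, with $C$ depending also on $p$,*
$$W_p(Q,P)\le\begin{cases}C\delta^{1/m},&p<m,\\ C\{\delta\,\ell(\delta)^L\}^{1/p},&p\ge m.\end{cases}\tag{3}$$

*(c) If $\alpha>\alpha_*$, then $D_\kappa(Q,P)\le C\delta$ and*
$$C^{-1}\,\mathrm{KSD}_{U_P}(Q)\le\mathrm{KGD}(Q)\le C\,\mathrm{KSD}_{U_P}(Q).$$

The proof occupies Appendices A.3 and A.4. By (a), expectations of smooth functions converge with an exponent that does not depend on $d$. By (c), KGD is comparable to the KSD that one would compute if the score of $P$ were known.

### 4.3 Optimality

For $P\in\mathcal Z$, define the worst-case error $\omega_p(\delta)=\sup\{W_p(Q,P):\mathrm{KGD}(Q)\le\delta\}$.

**Theorem 3 (Lower bounds).** *Let $\phi$ be a Matérn kernel, let Assumptions 1 and 3 hold, and let $p\ge1$. If $p\le\alpha$, there is $c>0$ such that, for all small $\delta>0$,*
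$$\omega_p(\delta)\ge c\max\big\{\delta^{1/m},\ \{\delta\,\ell(\delta)^{p-\alpha}\}^{1/p}\big\}.$$
*If $p>\alpha$, then $\omega_p(\delta)=\infty$ for every $\delta>0$.*

Thus, for **every** loss covered by Theorem 2 and every $p\in[1,\alpha]$,
$$\omega_p(\delta)\asymp\delta^{1/(\nu+d/2-1)}\quad\text{if }p<m,\qquad \omega_p(\delta)=\delta^{1/p+o(1)}\quad\text{if }p\ge m .$$
Infinitely smooth kernels behave differently.

**Corollary 1 (Smooth kernels).** *Let $\mathcal L$ be convex, let Assumptions 1 and 2 hold, and let Assumption 3 hold for every $n$. Fix $1\le p\le\alpha$ and $\epsilon>0$, and let $\delta=\mathrm{KGD}(Q)\in(0,\delta_0]$. For $\phi(x)=(1+|x|^2)^{-b}$ with $b>0$, we have $W_p(Q,P)\le C\ell(\delta)^{-1+\epsilon}$. For a Gaussian $\phi$, we have $W_p(Q,P)\le C\ell(\delta)^{-1/2+\epsilon}$. In neither case does a bound $C\delta^\theta$ with $\theta>0$ hold.*

Both results are proved in Appendix A.5.

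### 4.4 Error Bounds without Convexity

In Example 1, put $w_P(x,y)=r(r-1)\int w(x,y,\cdot)\,\mathrm dP^{\otimes(r-2)}$. Call $P\in\mathcal Z$ *non-degenerate* if constants are the only Lipschitz functions $g$ for which
$$x\mapsto g(x)+\mathrm{Cov}_{Y\sim P}\big(w_P(x,Y),g(Y)\big)$$
is constant. Call $V$ *smooth* if it is $C^{n+1}$ with derivatives of polynomial growth.

**Theorem 4 (Non-convex interaction energies).** *Let $\phi$ be a Matérn kernel, and let $V$ and Example 1 be smooth.*

*(a) There are $C<\infty$ and $\theta>0$ such that $\inf_{P\in\mathcal Z}W_\alpha(Q,P)\le C\,\mathrm{KGD}(Q)^\theta$ whenever $\mathrm{KGD}(Q)\le1$.*

*(b) If every stationary point is non-degenerate, then each $Q$ with $\delta=\mathrm{KGD}(Q)\in(0,1]$ satisfies (3) for some $P\in\mathcal Z$.*

*(c) For each integer $k\ge1$ there is such a loss, with Gaussian $Q_0$ and a unique stationary point, for which (a) fails for all $\theta>1/(2k+1)$.*

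See Appendix A.6 for the proof. By (c), uniqueness alone cannot replace convexity in Theorem 2.

### 4.5 Verifying the Assumptions

**Proposition 1 (Sufficient conditions).** *Assumption 1 holds in Examples 1–3. Assumption 3 holds in Example 3, and in Examples 1 and 2 when they and $V$ are smooth. Assumption 2 holds with $\delta_0=1$ in each of the following cases.*

*(a) Example 1.*

*(b) Example 2, if $\sup_{i,x}x\cdot\nabla\log f_i(x)<\infty$, and either $\alpha\le1+\beta$, or $\phi$ is Matérn and $\alpha>1+\beta+d/2$.*

*(c) Example 2, if $\phi$ is Matérn, $f_i\in C^n$, $|\partial^j\log f_i|\le Ca_{A'}$ for $1\le|j|\le n$ and some $A'\ge0$, and $\alpha>1+\beta+nA'+d/2$.*

*(d) Example 3, if $\alpha=2$, or $\phi$ is Matérn and $\alpha>2+d/2$.*

See Appendix A.7 for the proof. By (a), Theorem 1 contains Theorem 3 and Corollary 1 of Chazal et al. (2025).

The likelihood condition in (b) holds for bounded log-concave $f_i$, since then $x\cdot\nabla\log f_i(x)\le\log f_i(x)-\log f_i(0)$. It therefore covers Gaussian linear, logistic and Poisson regression. Case (c) needs no concavity.

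## 5 Discussion

For smooth convex problems, KGD bounds the approximation error, and we have identified the optimal exponent in every Wasserstein distance that it controls.

**Related Work.** The closest work is Chazal et al. (2025). Liu et al. (2025) bound the KGD of variational gradient descent for the logarithmic score, and refer to Chazal et al. for the topology that KGD induces.

For linear losses, convergence control was developed by Gorham and Mackey (2017), Barp et al. (2024) and Kanagawa et al. (2025). The coercive test field and the distributional argument in the proof of Theorem 1 follow that line of work. Our Proposition 2 sharpens the exponent obtained from Kanagawa et al. It needs more derivatives of the potential, but no Wasserstein contraction assumption. On the torus, Chizat et al. (2026) show that the KSD of a Riesz kernel is equivalent to the $\dot H^{1-s}$ norm. Inequality (5) below is a one-sided, weighted counterpart on $\mathbb R^d$. Vayer and Gribonval (2023) study Wasserstein bounds for maximum mean discrepancies.

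Three further tools are borrowed. Comparing $Q$ with $\rho_Q$ through convexity is the idea behind the entropy sandwich of Nitanda et al. (2022) and Chizat (2022). The coupling in Lemma 3 is the construction used by Zighem (2026) for sliced distances, and is a smooth form of dyadic coupling (Fournier and Guillin, 2015). Lemma 4 uses the finite-dimensional reduction of Simon (1983); Choi et al. (2025) prove related gradient inequalities for McKean–Vlasov free energies.

**Opportunities and Limitations.** The dimension dependence of the exponents is exact, but we do not track the constants, which may be very large. The powers of $\ell(\delta)$ and the threshold $\alpha_*$ are not optimised, and we do not claim that the logarithmic rates in Corollary 1 are sharp. In Examples 2 and 3, Assumption 2 is verified only for the stated ranges of $\alpha$.

## Appendix A. Proofs of Theoretical Results

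### A.1 Additional Notation and Preliminary Results

Constants $C,c>0$ may change from line to line and never depend on $Q$. In statements about a potential $U$, they depend on $U$ only through the stated bounds.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $B_1$ and $0$ outside $B_2$, and put $\chi_R=\chi(\cdot/R)$. Fix an even probability density $\eta\in C_c^\infty(B_1)$.

The kernel (2) is a sum, so $\mathcal H_K$ consists of the fields
$$v=a_{\alpha-\beta}\,g+a_{\alpha-\beta-1}(Sx+b),\qquad g\in\mathcal H_\phi^d,\quad S\in\mathbb R^{d\times d},\quad b\in\mathbb R^d,\tag{4}$$
and $\|v\|_K^2$ is the infimum of $\|g\|_\phi^2+\|S\|_{\mathrm F}^2+|b|^2$ over such representations. For a Matérn kernel, $\mathcal H_\phi$ is the Sobolev space $H^s$ with an equivalent norm. For every $\phi$,
$$v_0:=-a_{\alpha-\beta-1}\,x\in\mathcal H_K .$$

**Lemma 1 (Basic estimates).** *Let $U$ be $\Gamma$-confining, $\rho\propto e^{-U}$, and $F_U=\mathcal S_Uv_0$.*

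*(a) $\rho\le Ce^{-c|x|^{1+\beta}}$, and $\rho\ge c_R>0$ on $B_R$. Also $\rho(\mathcal S_Uv)=0$ if $v\in C^1$ and $v,\nabla v$ have polynomial growth.*

*(b) $|\mathcal S_Uv|\le C\|v\|_Ka_\alpha$. For any confining $U'$,*
$$|\mathrm{KSD}_U(Q)-\mathrm{KSD}_{U'}(Q)|\le CQ(a_{\alpha-\beta}|\nabla U-\nabla U'|).$$

*(c) There is $R_0\ge1$ such that $F_U\ge a_\alpha/(2\Gamma)$ and $x\cdot\nabla U\ge|x|$ for $|x|\ge R_0$. Hence $Q(a_\alpha)\le C\{1+\mathrm{KSD}_U(Q)\}$.*

*(d) For any $\phi$ as in Section 2.2, any $s>1+d/2$, $g\in(H^s)^d$ and $\Lambda\ge1$,*
$$|Q(\mathcal S_U(a_{\alpha-\beta}g))|\le C\|g\|_{H^s}\big\{\underline\phi(\Lambda)^{-1/2}\mathrm{KSD}_U(Q)+\Lambda^{1+d/2-s}Q(a_\alpha)\big\}.$$

*Proof.* (a) Integration along rays gives $c|x|^{1+\beta}-C\le U(x)-U(0)\le Ca_{1+\beta}(x)$, which proves the bounds. The last claim follows from $\rho\,\mathcal S_Uv=\nabla\cdot(\rho v)$.

(b) Since $\phi\in C^2$, the reproducing property gives $|g|+|\nabla g|\le C\|g\|_\phi$. By (4), $|v|+|\nabla v|\le C\|v\|_Ka_{\alpha-\beta}$. Both claims follow.

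(c) We have $F_U=a_{\alpha-\beta-1}\,x\cdot\nabla U-\nabla\cdot(a_{\alpha-\beta-1}x)\ge\Gamma^{-1}a_\alpha-Ca_{\alpha-\beta-1}$. The second inequality uses $\beta>0$. The moment bound follows from $Q(F_U)\le\|v_0\|_K\mathrm{KSD}_U(Q)$.

(d) Let $g_\Lambda$ have Fourier transform $\hat g\,1_{B_\Lambda}$. Then $\|g_\Lambda\|_\phi\le C\underline\phi(\Lambda)^{-1/2}\|g\|_{L^2}$. By Cauchy–Schwarz,
$$|g-g_\Lambda|+|\nabla(g-g_\Lambda)|\le C\int_{|\xi|\ge\Lambda}(1+|\xi|)|\hat g|\le C\Lambda^{1+d/2-s}\|g\|_{H^s}.$$
Bound the contribution of $g_\Lambda$ by the KSD, and that of $g-g_\Lambda$ pointwise. ∎

### A.2 Proof of Theorem 1

*Continuity.* Let $Q_k\overset\alpha\to Q$. These measures lie in one $\mathcal Q_M$, and $a_\alpha Q_k\to a_\alpha Q$ weakly. By Lemma 1(b),
$$|\mathrm{KGD}(Q_k)-\mathrm{KSD}_{U_Q}(Q_k)|\le CQ_k(a_{\alpha-\beta}|\nabla h_{Q_k}-\nabla h_Q|).$$
The integrand is at most $2\Gamma a_\alpha$ and tends to zero locally uniformly. Since $(a_\alpha Q_k)$ is tight, the right side tends to zero.

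Next, $\mathrm{KSD}_{U_Q}(Q_k)^2$ is the integral of the Stein kernel of $U_Q$ against $Q_k\otimes Q_k$. This kernel is continuous, and Lemma 1(b) bounds it by $Ca_\alpha(x)a_\alpha(y)$. The integral therefore converges to $\mathrm{KGD}(Q)^2$.

*Zeros.* If $Q\in\mathcal Z$, then $\mathrm{KGD}(Q)=0$ by Lemma 1(a). Conversely, suppose $\mathrm{KGD}(Q)=0$. Letting $\Lambda\to\infty$ in Lemma 1(d) gives $Q(\mathcal S_{U_Q}v)=0$ for $v\in C_c^\infty$, and by mollification for $v\in C_c^1$. Taking $v=e^{U_Q}\psi$ gives $Q(e^{U_Q}\nabla\cdot\psi)=0$ for all $\psi\in C_c^\infty$. So $e^{U_Q}Q$ has zero distributional gradient, and $Q=\rho_Q$.

*Sufficiency.* Continuity gives the implication from right to left. For the other direction, let $\mathrm{KGD}(Q_k)\to0$. By Assumptions 1 and 2, eventually $Q_k\in\mathcal Q_M$ and $U_k:=U_{Q_k}$ is $\Gamma$-confining, with $M$ and $\Gamma$ fixed.

For $R\ge R_0$ let $v=v_0-\chi_Rv_0$. Apply Lemma 1(d) to the compactly supported term, and let $k\to\infty$ and then $\Lambda\to\infty$. This gives $Q_k(\mathcal S_{U_k}v)\to0$. On the other hand,
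$$\mathcal S_{U_k}v=(1-\chi_R)F_{U_k}-\nabla\chi_R\cdot v_0\ge(2\Gamma)^{-1}a_\alpha1_{\{|x|\ge2R\}}-CR^{-1-\beta}a_\alpha .$$
Hence $\limsup_kQ_k(a_\alpha1_{\{|x|\ge2R\}})\le CMR^{-1-\beta}$. By Prokhorov's theorem applied to $a_\alpha Q_k$, every subsequence has an $\alpha$-convergent subsequence. Its limit has zero KGD by continuity, so it lies in $\mathcal Z$.

*Necessity.* If Assumption 2 fails, there are $Q_k$ with $\mathrm{KGD}(Q_k)\le1/k$ and $Q_k(a_\alpha)\ge k$. No subsequence $\alpha$-converges. ∎

### A.3 Error Bounds for a Fixed Potential

Throughout this subsection, $\phi$ is Matérn and $U\in C^{n+1}$ is $\Gamma$-confining with $|\partial^jU|\le\Gamma a_A$ for $1\le|j|\le n+1$. Let $\rho\propto e^{-U}$.

**Proposition 2 (KSD bounds the error).** *Let $\delta=\mathrm{KSD}_U(Q)\in(0,1]$. Then, uniformly over such $U$:*

*(a) $D_\alpha(Q,\rho)\le C\delta\,\ell(\delta)^L$;*

*(b) for $1\le p\le\alpha$, the bound (3) holds with $\rho$ in place of $P$;*

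*(c) if $\alpha>\alpha_*$, then $D_\kappa(Q,\rho)\le C\delta$.*

We first solve the Stein equation with a gain of one derivative, and then pass to Wasserstein distance one scale at a time.

#### A.3.1 Solving the Stein Equation

Let $H^\sigma_t=\{f:a_{-t}f\in H^\sigma\}$, with norm $\|a_{-t}f\|_{H^\sigma}$. We use the following standard facts.

- For an integer $k\ge0$, the norm of $H_t^k$ is equivalent to $\sum_{|j|\le k}\|a_{-t}\partial^jf\|_{L^2}$.
- By interpolation, a linear map bounded from $H^k_t$ to $H^k_{t'}$ for $k=0,n$ is bounded from $H^\sigma_t$ to $H^\sigma_{t'}$ for $0\le\sigma\le n$. In particular, multiplication by $g$ maps $H_t^\sigma$ to $H^\sigma_{t+u}$ with norm at most $C\|g\|_u$.
- $\|f\|_{H^\sigma_t}\le\|f\|_{H^0_t}^{1-\sigma/n}\|f\|_{H^n_t}^{\sigma/n}$. Also $H^m\subset C_b$ and $H^s\subset C_b^1$.

We also use the Bogovskiĭ operator $\mathfrak B$ of a ball $\Omega\supset B_1$ (Costabel and McIntosh, 2010). For every real $\sigma$, it maps elements of $H^\sigma$ supported in $\bar\Omega$ boundedly to $H^{\sigma+1}$ vector fields supported in $\bar\Omega$, and $\nabla\cdot\mathfrak Bg=g-\eta\int g$.

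**Lemma 2 (Stein equation).** *For each $t\in\mathbb R$ and $f\in H^m_t$ there is a vector field $v$ with*
$$\mathcal S_Uv=f-\rho(f)\,\eta/\rho,\qquad \|v\|_{H^s_{t+(n+1)A+1}}\le C\|f\|_{H^m_t}.$$

*Proof.* Each function constructed below has norm at most $C\|f\|_{H^m_t}$ in the space indicated.

*Step 1: gaining a derivative.* Let $g=(1-\Delta)^{-1}(a_{-t}f)\in H^{s+1}$ and $v_1=-a_t\nabla g\in H^s_t$. Since $-a_t\Delta g=f-a_tg$,
$$f_1:=f-\mathcal S_Uv_1=a_tg+(\nabla a_t-a_t\nabla U)\cdot\nabla g\in H^s_{t+A}.$$

*Step 2: removing the tails.* For $|x|\ge R_0$ define
$$G\varphi(x)=-\int_1^\infty\tau^{d-1}\varphi(\tau x)\,e^{U(x)-U(\tau x)}\,\mathrm d\tau .$$
Lemma 1(c) gives $U(\tau x)-U(x)\ge\tau-1$. For $\psi\in C^1$ we have $\nabla_x\cdot\{x\,\tau^{d-1}\psi(\tau x)\}=\partial_\tau\{\tau^d\psi(\tau x)\}$. Taking $\psi=f_1e^{-U}$ shows that $\mathcal S_U(x\,Gf_1)=f_1$ for $|x|>R_0$.

The $x$-derivatives of $U(x)-U(\tau x)$ of orders $1,\dots,n$ are bounded by $C\tau^{n+A}a_A(x)$. Hence, for $|j|\le n$,
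$$|\partial^jG\varphi(x)|\le Ca_{nA}(x)\int_1^\infty\tau^Ce^{-\tau}\sum_{|i|\le|j|}|(\partial^i\varphi)(\tau x)|\,\mathrm d\tau .$$
Now use $a_{-t'}(x)\le\tau^{|t'|}a_{-t'}(\tau x)$ and Minkowski's integral inequality. They show that the maps
$$\varphi\mapsto(1-\chi_{R_0})\,x\,G\varphi,\qquad \varphi\mapsto(x\cdot\nabla\chi_{R_0})\,G\varphi$$
are bounded from $H^k_{t'}$ to $H^k_{t'+nA+1}$ for $k=0,n$, and so also for $k=s$. Put $v_2=(1-\chi_{R_0})\,x\,Gf_1\in H^s_{t+(n+1)A+1}$. Then
$$f_2:=f_1-\mathcal S_Uv_2=\chi_{R_0}f_1+(x\cdot\nabla\chi_{R_0})Gf_1$$
belongs to $H^s$ and is supported in $\bar\Omega$, where $\Omega=B_{2R_0}$.

*Step 3: the compact part.* Near $\bar\Omega$, both $\rho$ and $1/\rho$ are bounded in $C^n$. So $v_3=\rho^{-1}\mathfrak B(\rho f_2)$ belongs to $H^s$, is supported in $\bar\Omega$, and satisfies $\mathcal S_Uv_3=f_2-\rho(f_2)\eta/\rho$. Lemma 1(a) gives $\rho(f_2)=\rho(f)$. Take $v=v_1+v_2+v_3$. ∎

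#### A.3.2 A Multiscale Coupling

Put $\eta_j=2^{jd}\eta(2^j\cdot)$.

**Lemma 3 (Multiscale bound).** *Let $p\ge1$, $\mu,\mu'\in\mathcal P_p$, and $\Delta_j=\int a_p|(\mu-\mu')*\eta_j|$. For every integer $J\ge0$,*
$$W_p^p(\mu,\mu')\le C_p\Big(2^{-Jp}+\sum_{j=0}^J2^{-jp}\Delta_j\Big).$$

*Proof.* We maintain two measures of equal mass on pairs (origin, position). Initially they are the images of $\mu$ and $\mu'$ under $x\mapsto(x,x)$. For $j=J,J-1,\dots,0$, do the following.

1. Convolve both measures with $\eta_j$ in the position variable. Call the resulting position densities $g_j$ and $g_j'$.
2. Split off the submeasures with relative densities $(g_j\wedge g_j')/g_j$ and $(g_j\wedge g_j')/g_j'$. They have the same position marginal, so we can glue them along it to couple their origins.
3. Remove these submeasures.

Removal does not change the difference of the position marginals. By induction, the position marginals left after stage $j$ are therefore the positive and negative parts of
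$$\sigma_j=(\mu-\mu')*\eta_J*\dots*\eta_j .$$
Convolution with a probability measure on $B_2$ has norm at most $3^p$ on $L^1(a_p\,\mathrm dx)$. So $\int a_p|\sigma_j|\le3^p\Delta_j$.

At stage $j$, each position is within $2^{1-j}$ of its origin, so coupled origins are within $2^{2-j}$ of each other. The mass coupled is at most $1$ for $j=J$, and at most $3^p\Delta_{j+1}$ for $j<J$. Couple the origins left after stage $0$ arbitrarily. They lie within distance $2$ of their positions, so this costs at most $C\int a_p|\sigma_0|\le C\Delta_0$. Adding the costs proves the lemma. ∎

#### A.3.3 Proof of Proposition 2

Put $t=\alpha-\beta-(n+1)A-1$ and $z=Q(\eta/\rho)\in[0,C]$. By (4), the field in Lemma 2 satisfies $\|v\|_K\le C\|f\|_{H^m_t}$. Therefore
$$|Q(f)-z\rho(f)|\le C\delta\|f\|_{H^m_t}\qquad\text{for all }f\in H^m_t.\tag{5}$$

*Part (c).* If $\alpha>\alpha_*$, then $t>\kappa+d/2$, so $\|f\|_{H^m_t}\le C\|f\|_\kappa$. Taking $f=1$ gives $|1-z|\le C\delta$. Now (5) gives (c).

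*Tails.* Let $R\ge R_0$ and $L=\alpha+A-t+d/2$. Since $\|F_U\|_{\alpha+A}\le C$, we have $\|\chi_RF_U\|_{H^m_t}\le CR^L$. Use $|Q(F_U)|\le C\delta$, inequality (5), and $\rho(F_U)=0$ to get
$$Q((1-\chi_R)F_U)\le C\delta R^L-z\rho(\chi_RF_U)=C\delta R^L+z\rho((1-\chi_R)F_U).$$
Lemma 1(a–c) then gives
$$Q((1-\chi_R)a_\alpha)\le C(\delta R^L+e^{-R}).\tag{6}$$

*Test functions at a given scale.* Let $\epsilon\in(0,1]$ satisfy $u:=\delta\epsilon^{-m}\le1$, and suppose that
$$|\partial^jf|\le\epsilon^{-|j|}a_\alpha\qquad\text{for }|j|\le n.\tag{7}$$
Then $\|\chi_Rf\|_{H^k_t}\le CR^L\epsilon^{-k}$ for $k=0,n$, and by interpolation for $k=m$. Apply (5) to $\chi_Rf$, and apply (6) and Lemma 1(a) to $(1-\chi_R)f$. This gives
$$|Q(f)-z\rho(f)|\le C(uR^L+e^{-R}).$$
The choice $f=1$ bounds $|1-z|$ by the same quantity, and $|\rho(f)|\le C$. Taking $R=R_0+\log(1/u)$ yields
$$|Q(f)-\rho(f)|\le Cu\,\ell(u)^L.\tag{8}$$
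With $\epsilon=1$ this is part (a).

*Part (b).* Put $u_j=2^{jm}\delta$, and let $J\ge0$ be the largest integer with $u_J\le1$. Apply Lemma 3 to $Q$ and $\rho$. We have $\Delta_j=(Q-\rho)(\eta_j*g)$ for some $g$ with $|g|\le a_p$. Since $p\le\alpha$, a fixed multiple of $\eta_j*g$ satisfies (7) with $\epsilon=2^{-j}$. By (8),
$$W_p^p(Q,\rho)\le C\delta^{p/m}+C\sum_{j=0}^J2^{-jp}u_j\ell(u_j)^L .$$
If $p<m$, the sum equals $\delta^{p/m}\sum_ju_j^{1-p/m}\ell(u_j)^L$. This is at most $C\delta^{p/m}$, because the $u_j$ form a geometric sequence in $(0,1]$.

If $p\ge m$, each of the $J+1\le C\ell(\delta)$ terms is at most $\delta\ell(\delta)^L$, and $\delta^{p/m}\le\delta$. Replacing $L$ by $L+1$ completes the proof. ∎

*Remark.* Parts (a) and (b) use only that $\mathcal H_K$ contains $v_0$ and continuously contains some $(H^s_{t'})^d$. With $\alpha=2$ and $\beta=1$, they therefore hold also for the kernel $1+x\cdot y+\phi(x-y)$ of Banerjee et al. (2025).

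### A.4 Proof of Theorem 2

Fix $P\in\mathcal Z$. Assumption 2 is used only to place $Q$ in a fixed set $\mathcal Q_M$. By Lemma 1(a), the moments of $\rho_Q$ of each order are bounded uniformly over this set. So $Q$, $\rho_Q$ and $P$ lie in a common $\mathcal Q_{M'}$. Put
$$E_1=D_\kappa(Q,\rho_Q),\qquad E_2=\int a_\alpha|\rho_Q-P|,\qquad h=h_Q-h_P .$$
The key claim is that $E_2\le CE_1$.

Convexity gives $(Q-P)(h)\ge0$. Since $\log(\rho_Q/P)=-h$ up to a constant,
$$\mathrm{KLD}(\rho_Q\|P)+\mathrm{KLD}(P\|\rho_Q)=(P-\rho_Q)(h)\le(Q-\rho_Q)(h)\le\|h\|_\kappa E_1 .$$
Assumption 3 gives $\|h\|_\kappa\le CD_\kappa(Q,P)\le C(E_1+E_2)$. By Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy,
$$E_2^2\le2(\rho_Q+P)(a_{2\alpha})\int\big(\sqrt{\rho_Q}-\sqrt P\big)^2\le C\,\mathrm{KLD}(\rho_Q\|P)\le C(E_1+E_2)E_1 .$$
It follows that
$$E_2\le CE_1,\qquad \mathrm{KLD}(\rho_Q\|P)\le CE_1^2.\tag{9}$$
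If $Q$ is stationary, then $E_1=0$ and so $Q=P$. This proves uniqueness.

Now apply Proposition 2 with $U=U_Q$. Its hypotheses hold uniformly over $\mathcal Q_M$ by Assumptions 1 and 3.

(a) We have $E_1\le D_\alpha(Q,\rho_Q)\le C\delta\ell(\delta)^L$, and $D_\alpha(Q,P)\le D_\alpha(Q,\rho_Q)+E_2$. With (9), this gives the first bound. For the second, stationarity of $P$ and convexity give
$$\begin{aligned}\mathcal J(\rho_Q)-\mathcal J(P)&=\mathrm{KLD}(\rho_Q\|P)+\mathcal L(\rho_Q)-\mathcal L(P)-(\rho_Q-P)(h_P)\\&\le\mathrm{KLD}(\rho_Q\|P)+(\rho_Q-P)(h_{\rho_Q}-h_P).\end{aligned}$$
The last term is at most $CE_2^2$ by Assumption 3, so (9) applies.

(b) We use the inequality $W_p^p(\mu,\mu')\le2^{p-1}\int|x|^p\,\mathrm d|\mu-\mu'|$ (Villani, 2009, Theorem 6.15). It gives
$$W_p(Q,P)\le W_p(Q,\rho_Q)+CE_2^{1/p}.\tag{10}$$
The first term satisfies (3) by Proposition 2(b). So does the second, because $E_2\le C\delta\ell(\delta)^L$, and this is at most $C\delta^{p/m}$ when $p<m$.

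(c) Proposition 2(c) and (9) give $D_\kappa(Q,P)\le C\delta$. Lemma 1(b) and Assumption 3 give
$$|\mathrm{KGD}(Q)-\mathrm{KSD}_{U_P}(Q)|\le CD_\kappa(Q,P)\qquad\text{for }Q\in\mathcal Q_M.\tag{11}$$
Hence $\mathrm{KSD}_{U_P}(Q)\le C\delta$. The proof of Proposition 2(c) did not restrict the value of the KSD. Applied with $U=U_P$, it gives $D_\kappa(Q,P)\le C\,\mathrm{KSD}_{U_P}(Q)$. With (11), this proves the other inequality. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Inequality (11) uses only Assumptions 1 and 3, so it is available here.

*Oscillations.* Take a non-zero $\psi\in C_c^\infty(B_1)$ with $\psi\ge0$. For $\epsilon\in(0,1]$ let
$$\mu_\epsilon=\epsilon\,\partial_1\{\psi(x)\sin(x_1/\epsilon)\},\qquad Q_\epsilon=P+c_0\mu_\epsilon .$$
The function $\mu_\epsilon$ is uniformly bounded and has integral zero. So $Q_\epsilon$ is a probability density for a small fixed $c_0>0$.

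For $\varphi\in C_c^\infty$, the inequality $a_1(\xi')\le\sqrt2\,a_1(\xi)a_1(\xi-\xi')$ gives $\|\varphi e^{\pm ix_1/\epsilon}\|_{H^{-m}}\le C\epsilon^m\|\varphi\|_{H^m}$. Hence $\|\mu_\epsilon\|_{H^{-m}}\le C\epsilon^m$, and $D_\kappa(Q_\epsilon,P)\le C\epsilon^m$. By (4),
$$\|\chi v\|_{H^s}\le C\|v\|_K.\tag{12}$$
Therefore
$$|Q_\epsilon(\mathcal S_{U_P}v)|=c_0|\mu_\epsilon(\mathcal S_{U_P}(\chi v))|\le C\epsilon^m\|v\|_K .$$
By (11), $\mathrm{KGD}(Q_\epsilon)\le C\epsilon^m$.

Testing against the 1-Lipschitz function $\epsilon\cos(x_1/\epsilon)$ gives, for small $\epsilon$,
$$W_p(Q_\epsilon,P)\ge W_1(Q_\epsilon,P)\ge c_0\,\epsilon\int\psi\sin^2(x_1/\epsilon)\ge c\epsilon .$$
Choosing $\epsilon=c\delta^{1/m}$ proves $\omega_p(\delta)\ge c\delta^{1/m}$.

*Outliers.* Let $\delta\le1$, $|y|=R\ge1$, $t=c_1\delta R^{-\alpha}$, and $Q=(1-t)P+t\delta_y$. These measures lie in a fixed $\mathcal Q_M$. Both $\mathrm{KSD}_{U_P}(Q)$ and $D_\kappa(Q,P)$ are at most $CtR^\alpha$. By (11), $\mathrm{KGD}(Q)\le\delta$ if $c_1$ is small.

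For a large constant $C_1$ and all $R\ge C_1\ell(\delta)$, Lemma 1(a) gives $P(|x|>R/2)\le t/2$. Every coupling must then move mass at least $t/2$ over distance at least $R/2$. So $W_p^p(Q,P)\ge c\delta R^{p-\alpha}$. Take $R=C_1\ell(\delta)$ if $p\le\alpha$, and let $R\to\infty$ if $p>\alpha$. ∎

*Proof of Corollary 1.* Since $Q\in\mathcal Q_M$, it suffices to treat small $\delta$. Choose $s$ large, with $m>p$, and let $\mathrm{KGD}^{(s)}$ be the discrepancy for the corresponding Matérn kernel. By (4) and Lemma 1(d),
$$\mathrm{KGD}^{(s)}(Q)\le C\{\underline\phi(\Lambda)^{-1/2}\delta+\Lambda^{d/2-m}\}.$$
For $\phi=(1+|x|^2)^{-b}$, restricting the integral below to $t\in[1+|\xi|,2+|\xi|]$ gives
$$\hat\phi(\xi)=c\int_0^\infty t^{b-1-d/2}e^{-t-|\xi|^2/(4t)}\,\mathrm dt\ge ce^{-2|\xi|}.$$
Take $\Lambda=c\,\ell(\delta)$ in this case and $\Lambda=c\,\ell(\delta)^{1/2}$ in the Gaussian case, with $c$ small. Then $\underline\phi(\Lambda)^{-1/2}\delta\le C\delta^{1/2}$, so $\mathrm{KGD}^{(s)}(Q)\le C\Lambda^{d/2-m}$.

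The proof of Theorem 2 applies on $\mathcal Q_M$ and gives $W_p(Q,P)\le C\Lambda^{-1+d/(2m)}$. Taking $m$ large proves both upper bounds.

Finally, $\phi\in C^\infty$, so (12) holds for every $s$. The oscillating measures therefore satisfy $\mathrm{KGD}(Q_\epsilon)\le C_m\epsilon^m$ for every $m$, while $W_p(Q_\epsilon,P)\ge c\epsilon$. This excludes every power bound. ∎

### A.6 Proof of Theorem 4

We use the inequality of Łojasiewicz (1959) in the following form. If $\gamma$ is a real-analytic map between finite-dimensional spaces with $\gamma(0)=0$, then $\mathrm{dist}(y,\gamma^{-1}(0))\le C|\gamma(y)|^\theta$ near $0$, for some $\theta\in(0,1]$.

**Lemma 4 (Distance to an analytic zero set).** *Let $X$ be a real Banach space, and let $\Theta:X\to X$ be analytic with compact derivative at every point. Put $\mathcal F=I-\Theta$, and suppose $Z=\mathcal F^{-1}(0)$ is non-empty. For each compact $\mathcal K\subset X$ there are $C$ and $\theta\in(0,1]$ such that*
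$$\mathrm{dist}(h,Z)\le C\|\mathcal F(h)\|^\theta\qquad\text{for all }h\in\mathcal K .$$
*If $D\mathcal F(z)$ is injective for all $z\in Z$, one can take $\theta=1$.*

*Proof.* By compactness, it suffices to prove the bound near each point. Near a point outside $Z$ it holds with $\theta=1$.

Let $z\in Z$. The operator $D\mathcal F(z)$ is Fredholm of index zero. Let $Y$ be its kernel, let $\Pi$ be a bounded projection onto $Y$, and let $T$ be an isomorphism from $Y$ onto a complement of its range. Then $\tilde{\mathcal F}(h)=\mathcal F(h)+T\Pi(h-z)$ has invertible derivative at $z$, and hence an analytic local inverse. If $Y=\{0\}$, this already gives the bound with $\theta=1$.

Otherwise define, for small $y\in Y$,
$$\hat h(y)=\tilde{\mathcal F}^{-1}(Ty),\qquad \gamma(y)=y-\Pi(\hat h(y)-z).$$
Then $\gamma$ is analytic, $\gamma(0)=0$, and $\mathcal F(\hat h(y))=T\gamma(y)$.

For $h$ near $z$, put $y=\Pi(h-z)$. Since $\tilde{\mathcal F}(h)-Ty=\mathcal F(h)$, we have $\|h-\hat h(y)\|\le C\|\mathcal F(h)\|$. Consequently $|\gamma(y)|\le C\|\mathcal F(\hat h(y))\|\le C\|\mathcal F(h)\|$. The Łojasiewicz inequality supplies a zero $y'$ of $\gamma$ with $|y-y'|\le C\|\mathcal F(h)\|^\theta$. Then $\hat h(y')\in Z$ and $\|h-\hat h(y')\|\le C\|\mathcal F(h)\|^\theta$. ∎

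*Proof of (a) and (b).* By Proposition 1, Assumptions 1–3 hold with $\delta_0=1$ and $\kappa=1$. Fix $b\in(1,1+\beta)$. Let $X$ be the space of continuous $h$ with $\|h\|_X=\sup|h|/a_b<\infty$, and put $\pi_h\propto e^{-h}Q_0$.

Since $Q_0(a_\alpha e^{ta_b})<\infty$ for every $t$, the exponential series shows that $h\mapsto e^{-h}Q_0$ is analytic from $X$ to $L^1(a_\alpha\,\mathrm dx)$ and Lipschitz on bounded sets. The normalising constant is bounded below on bounded sets, so $h\mapsto\pi_h$ has the same properties. Define
$$\Theta(h)(x)=h_{\pi_h}(x)=r\int\{w(x,y)-w(0,y)\}\,\mathrm d\pi_h^{\otimes(r-1)}(y).$$
This is a bounded multilinear expression in $\pi_h$, with values in the space of Lipschitz functions vanishing at $0$. That space embeds compactly in $X$, by Arzelà–Ascoli and $b>1$. So $\Theta$ is analytic with compact derivative.

Every $h_Q$ lies in the compact convex set $\mathcal K$ of functions that vanish at $0$ and have Lipschitz constant at most $r\sup|\nabla_1w|$. Schauder's theorem shows that $\Theta$ has a fixed point. Its fixed points are exactly the $h_P$ with $P\in\mathcal Z$.

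Let $\delta=\mathrm{KGD}(Q)\in(0,1]$; the case $\delta=0$ is covered by Theorem 1. Since $\pi_{h_Q}=\rho_Q$, Assumption 3 and Proposition 2(a) give
$$\|h_Q-\Theta(h_Q)\|_X=\|h_Q-h_{\rho_Q}\|_X\le CD_1(Q,\rho_Q)\le C\delta\ell(\delta)^L .$$
By Lemma 4 there is $P\in\mathcal Z$ with
$$E_2=\int a_\alpha|\rho_Q-P|\le C\|h_Q-h_P\|_X\le C\{\delta\ell(\delta)^L\}^\theta .$$
Inequality (10) and Proposition 2(b) now prove (a), after decreasing $\theta$.

For (b), differentiation gives
$$(D\Theta(h_P)g)(x)=-\mathrm{Cov}_{Y\sim P}\big(w_P(x,Y)-w_P(0,Y),\,g(Y)\big).$$
If $g=D\Theta(h_P)g$, then $g$ is Lipschitz and vanishes at $0$. Non-degeneracy forces $g=0$. So Lemma 4 holds with $\theta=1$, and (10) gives (3) as before. ∎

*Proof of (c).* The example is a mean field model tuned to a critical point. Let $Q_0=\mathcal N(0,I_d)$, $f(x)=\sin x_1$, and $Q^t\propto e^{tf}Q_0$. The map $t\mapsto Q^t(f)$ is an odd analytic diffeomorphism from $\mathbb R$ onto $(-1,1)$. Let $\tau$ be its inverse, and let $\tau_k$ be the Taylor polynomial of $\tau$ at $0$ of order $2k-1$.

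The function $\{\tau(y)-\tau_k(y)\}/y^{2k+1}$ extends continuously to $(-1,1)$ and tends to $+\infty$ at both ends. For large $\lambda$, therefore,
$$\zeta(y)=\tau(y)-\tau_k(y)+\lambda y^{2k+1}$$
vanishes only at $0$. Take $\mathcal L(Q)=\Psi(Q(f))$, where $\Psi'(y)=\lambda y^{2k+1}-\tau_k(y)$. Since $\Psi$ is a polynomial, this is a smooth interaction energy. Its stationary points are the $Q^{\tau(y)}$ with $\zeta(y)=0$, so $\mathcal Z=\{Q_0\}$.

The measure $Q=Q^{\tau(y)}$ has potential $V-\tau(y)f$, which differs from $U_Q$ by $\zeta(y)f$. For small $y$, Lemma 1(a,b) gives $\mathrm{KGD}(Q)\le C|\zeta(y)|\le C|y|^{2k+1}$. But $W_\alpha(Q,Q_0)\ge|Q(f)-Q_0(f)|=|y|$. Letting $y\to0$ proves (c). ∎

### A.7 Proof of Proposition 1

*Example 1.* The gradients $\nabla h_Q$ are uniformly bounded, so all $U_Q$ are $\Gamma$-confining with one $\Gamma$. Lemma 1(c) then gives Assumption 2. It also shows that the KGD of Chazal et al. is infinite outside $\mathcal P_\alpha$, so our restriction to $\mathcal P_\alpha$ loses nothing.

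If $x_k\to x$ and $Q_k\overset\alpha\to Q$, the growth bound on $\nabla_1w$ and weak convergence of $\delta_{x_k}\otimes(a_\alpha Q_k)^{\otimes(r-1)}$ give $\nabla h_{Q_k}(x_k)\to\nabla h_Q(x)$. This is locally uniform convergence, so Assumption 1 holds.

In the smooth case, Assumption 3(1) is immediate. For $1\le|j|\le n$, telescoping the product measures writes $\partial^j(h_Q-h_{Q'})(x)$ as a sum of $r-1$ terms $(Q-Q')(f)$ with $\|f\|_0\le C$. These derivatives are therefore bounded by $CD_1(Q,Q')$, and $|h_Q-h_{Q'}|\le C|x|D_1(Q,Q')$. So Assumption 3 holds with $\kappa=1$.

*Examples 2 and 3: regularity.* Both have the form $\mathcal L(Q)=\Psi(Q(f))$ with $f=(f_1,\dots,f_N)$, so
$$h_Q=\sum_i\partial_i\Psi(Q(f))\,\{f_i-f_i(0)\}.$$
In both, $|f_i|\le Ca_\alpha$, $|\nabla f_i|\le Ca_\beta$ and $|x\cdot\nabla f_i|\le Ca_1$. For the network, the last bound follows from $x\cdot\nabla f_i=f_i+w_2u\,\mathrm{sech}^2u$, where $u=w_1\cdot z_i+b_1$. Hence $U_Q$ is uniformly confining on any set where $\nabla\Psi(Q(f))$ is bounded.

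The map $Q\mapsto Q(f)$ is continuous for $\alpha$-convergence. It sends $\mathcal Q_M$ into a compact convex set on which $\Psi$ is smooth. In Example 2, this uses Markov's inequality: $Q(B_R)\ge1/2$ for some $R=R(M)$, so $Q(f_i)\ge\frac12\inf_{B_R}f_i>0$. This proves Assumption 1. In the smooth cases $|Q(f)-Q'(f)|\le CD_\kappa(Q,Q')$, with $\kappa=1$ for the network, and Assumption 3 follows.

The standing hypothesis $\mathcal Z\ne\emptyset$ also holds. Both losses are bounded below and weakly continuous on the weakly compact sublevel sets of $\mathrm{KLD}(\cdot\|Q_0)$, so $\mathcal J$ has a minimiser. A minimiser is stationary (Chazal et al., 2025, Appendix A.2).

*Examples 2 and 3: moment bound.* By Lemma 1(c), it suffices to bound $\nabla\Psi(Q(f))$ when $\mathrm{KGD}(Q)\le1$. In Example 2 it is enough to show that $Q(B_R)\ge c$ for fixed $R,c>0$. By (4), linear vector fields belong to $\mathcal H_K$ if $\alpha=1+\beta$, or if $\phi$ is Matérn and $\alpha>1+\beta+d/2$.

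*Case (b).* Take $v=-a_tx\in\mathcal H_K$, with $t=\alpha-\beta-1$ in the first range of $\alpha$ and $t=0$ in the second. In both, $-1-\beta<t\le0$. Since $a_t\le1$ and $x\cdot\nabla f_i\le Cf_i$,
$$C\ge Q(\mathcal S_{U_Q}v)=Q(\mathcal S_Vv)-\frac1\lambda\sum_i\frac{Q(a_t\,x\cdot\nabla f_i)}{Q(f_i)}\ge cQ(a_{t+1+\beta})-C .$$
Markov's inequality gives the claim.

*Case (c).* Put $g=\lambda^{-1}\sum_if_i/Q(f_i)$. Then $g\ge0$, $Q(g)=N/\lambda$ and $\nabla U_Q=\nabla V-\nabla g$. The hypothesis gives $|\partial^jg|\le Cg\,a_{|j|A'}$ for $|j|\le n$, with $C$ independent of $Q$. Hence
$$|\partial^je^{-g}|\le C(1+g)^ne^{-g}a_{nA'}\le Ca_{nA'}.$$
By the condition on $\alpha$, the field $v=-e^{-g}x$ satisfies $\|v\|_K\le C\|v\|_{H^n_{\alpha-\beta}}\le C$. The terms involving $\nabla g$ cancel in the Stein operator, leaving
$$\mathcal S_{U_Q}v=e^{-g}(x\cdot\nabla V-d).$$
Thus $Q(e^{-g}a_{1+\beta})\le C$. Jensen's inequality gives $Q(e^{-g})\ge e^{-N/\lambda}$. Therefore $Q(B_R)\ge e^{-N/\lambda}-CR^{-1-\beta}$, which is positive for large $R$.

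*Case (d).* The linear field $v=-(0,0,w_2,b_2)$ satisfies $v\cdot\nabla f_i=-f_i$. Hence
$$C\ge Q(\mathcal S_{U_Q}v)=-2+\sigma^{-2}Q(w_2^2+b_2^2)+\frac{2\lambda}N\sum_i\{Q(f_i)-y_i\}Q(f_i).$$
This bounds $Q(f)$, and hence $\nabla\Psi(Q(f))$. ∎
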